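\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finding the basic neighborhood when the phase is unknown:
optimal sample sizes for SNP association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At each SNP, a genotyping platform reports the sum of the alleles on two chromosomes, whereas linkage disequilibrium is a property of single chromosomes. In this paper we determine how many individuals this loss of phase costs under Hardy--Weinberg equilibrium. Suppose the haplotypes form a variable range Markov random field on $p$ sites, with range at most $k$ and dependences of strength $\eps$ in squared Hellinger distance. We introduce a likelihood estimator of the basic neighborhoods and prove that, for fixed $k$, it attains the optimal sample size, which is of order
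\[
\eps^{-\beta_k}\log p,\qquad \beta_k=2-\frac{2}{\sum_{t\ge0}\min(1,k2^{-t})}.
\]
With known phase, order $\eps^{-1}\log p$ is enough. The same exponent governs case-control tests in a window of $k$ SNPs, and gives the minimax rate $n^{-1/\beta_k}$ for haplotype frequencies. For long windows with bounded linkage disequilibrium, we prove that order $(8/3)^k\eps^{-4}$ individuals are necessary and sufficient to estimate the haplotype law with $\ell^1$ error $\eps$. For fixed $\eps$ this is exponentially less than the number of possible genotypes.
\end{abstract}

\section{Introduction}

Association studies use the dependence among neighboring SNPs (single nucleotide polymorphisms) to group them into windows, which are then compared between cases and controls. \citet{bianchi} modeled this dependence by a variable range Markov random field, estimated the basic neighborhood of each SNP, and obtained the windows from the neighborhoods. They worked with genotypes of unknown phase. Their discussion points to haplotypes as the other level at which the model can be used, warns about rare long blocks, and asks for lower bounds on the sample size.

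In this paper we take these three questions together. We place the model on the haplotypes, observe only the genotypes, and find the optimal sample size. The main result is that unknown phase changes the \emph{exponent} of the problem. A dependence of strength $\eps$ and range $k$ can require $\eps^{-\beta_k}$ individuals, where $\beta_1=1$, $\beta_2=4/3$, $\beta_3=10/7$, $\beta_4=3/2$, and $\beta_k$ increases to $2$. These exponents are exact for recovering neighborhoods, for testing association and for estimating haplotype frequencies. They come from a sharp stability inequality for convolution square roots on $\{0,1\}^k$, which holds for all distributions.

Our second result concerns the length of the window. When linkage disequilibrium is bounded, the cost of estimating the haplotype law of $k$ SNPs grows exactly as $(8/3)^k$. Phased data would cost $2^k$, and the Fisher information of unphased data suggests $3^k$.

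Neighborhood estimation has been studied by \citet{csiszar}, \citet{locherbach} and \citet{leonardi}, and optimal sample sizes for learning other graphical structures by \citet{gao}. In these works the values of the field are observed directly. On the genetic side, maximum likelihood for haplotype frequencies goes back to \citet{hill} and \citet{excoffier}. The loss due to unknown phase has been measured through relative information or simulation, see \citet{mckeigue}, \citet{douglas} and \citet{nicolae}. Those measurements concern a given population or data set, while our bounds are uniform over populations. To our knowledge no sharp minimax rate was known for unphased data. A gap between pointwise and uniform rates of the kind found here also occurs for finite mixtures \citep{heinrich}.

Section~\ref{sec:model} presents the model, the stability inequality and the neighborhood estimator. Section~\ref{sec:snps} treats haplotype frequencies and disease association within a window. The proofs occupy Sections~\ref{sec:proof} and~\ref{sec:long}.

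\section{Variable range Markov random fields with unknown phase}\label{sec:model}

A \emph{haplotype} on $p$ sites is an element of $\{0,1\}^p$. Let $P$ be its law. Under Hardy--Weinberg equilibrium an individual carries two independent haplotypes $X,X'$ with law $P$. We observe only the \emph{genotype} $G=X+X'\in\{0,1,2\}^p$, whose law is the convolution $P*P$. The sample consists of $n$ independent genotypes. For a set $W$ of sites, $P_W$ denotes the marginal of $P$ and $\hat\nu_W$ the empirical law of the genotypes on $W$. Logarithms are natural, and
\[
h^2(P,Q)=\sum_x\bigl(\sqrt{P(x)}-\sqrt{Q(x)}\bigr)^2,\qquad
D(P;Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)}.
\]

Let $P$ be strictly positive. Following \citet{bianchi}, the \emph{basic neighborhood} of site $i$ is given by the least $l_i,r_i\ge0$ such that the conditional law of $X_i$ given all other sites depends only on sites in $[i-l_i,i+r_i]$. We say that $P$ has \emph{range at most $k$} if all $l_i,r_i\le k$. Cutting the sequence at every gap that no neighborhood crosses divides it into independent intervals, the \emph{influence windows}.

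\begin{remark}\label{rem:cycle}
The neighborhoods of $X$ cannot be found by estimating those of $G$. For $p\ge4$, consider the cycle with edges $\{1,2\}$, $\{p-1,p\}$ and all $\{i,i+2\}$. Let $P$ be the Ising law on this cycle with coupling $J>0$ and no external field. It has range $2$. Given $G_2=\dots=G_{p-1}=1$, the probability of $(G_1,G_p)$ is proportional to the Ising partition function, at coupling $2J$, of the subgraph of heterozygous sites. The odds ratio of $(G_1,G_p)$ on $\{0,1\}^2$ is therefore $1+\tanh^p(2J)\ne1$. So the neighborhood of $G_1$ extends to site $p$.
\end{remark}

For real $x\ge0$ and integer $k\ge1$ define
\[
L_x=\sum_{t\ge0}\min(1,x2^{-t}),\qquad \beta_k=2-\frac2{L_k}.
\]
If $2^a\le k<2^{a+1}$ with $a$ an integer, then $L_k=a+1+k2^{-a}$. Some values are
\[
\begin{array}{c|cccccc}
k&1&2&3&4&8&16\\\hline
\beta_k&1&4/3&10/7&3/2&8/5&5/3
\end{array}
\]
The following inequality says how close two genotype laws can be when their haplotype laws are different. It does not require positivity.

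\begin{theorem}\label{stab}
Let $B_d=100\cdot128^d$. Any two laws $P,Q$ on $\{0,1\}^d$ satisfy
\begin{equation}\label{eq:stab}
\bigl(h^2(P,Q)\bigr)^{\beta_d}\;\le\;B_d\,h^2(P*P,Q*Q).
\end{equation}
No smaller exponent is valid, whatever the constant. For $d\ge2$, the exponent can be lowered to $\beta_{d-1}$ in each of the following cases:
\begin{enumerate}
\item[(i)] under $P$, two of the sites are conditionally independent given the others;
\item[(ii)] under $P$, both alleles of some site have frequency at least $\mu>0$, and $B_d$ is replaced by $B_d/\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=2$, give the haplotypes $11,01,10,00$ frequencies proportional to $1,\theta,\theta,\theta^3$, with $\theta$ small. The haplotype $00$ is nearly always paired with $11$, and the resulting genotype is produced much more often by the pair $01,10$. The genotypes that reveal $00$ have frequency of order $\theta^4=(\theta^3)^{4/3}$. For larger $d$ the same masking can be repeated on halves, quarters and smaller parts of the window.
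\end{remark}

We now define the estimator. Fix a bound $k$ on the range, with $p\ge k+1$. Let $W_j=\{\max(1,j-k),\dots,j\}$. For $i<j\le\min(i+k,p)$, let $\mathcal N_{ij}$ be the set of laws on $\{0,1\}^{W_j}$ under which sites $i$ and $j$ are conditionally independent given the rest of $W_j$.

\begin{definition}\label{def:est}
Given $\delta\in(0,1)$, put $\tau=2\bigl(3^{k+1}+\log(p/\delta)\bigr)$ and
\[
T_{ij}=n\min_{Q\in\mathcal N_{ij}}D(\hat\nu_{W_j};Q*Q),\qquad
\hat r_i=\max\{j-i\colon T_{ij}>\tau\},
\]
where $\max\emptyset=0$. The estimator $\hat l_i$ is obtained in the same way after reversing the order of the sites.
\end{definition}

Thus $T_{ij}$ is the log-likelihood ratio of the unrestricted genotype model to the model $\mathcal N_{ij}$, and $\tau$ is the penalty charged to the former.

To speak of sample sizes we need the dependences to have some minimal strength. Let $\mathcal I_{ij}$ be the set of laws on $\{0,1\}^p$ under which sites $i$ and $j$ are conditionally independent given all the others. Let $\mathcal M(p,k,\eps)$ be the set of positive laws $P$ of range at most $k$ such that
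\[
\inf_{Q\in\mathcal I_{ij}}h^2(P,Q)\ge\eps
\qquad\text{for all $i$ and all } j\in\{i-l_i,\,i+r_i\}\setminus\{i\}.
\]

\begin{theorem}\label{main}
For each $k\ge1$ there are $c_k,C_k,\eps_k>0$ such that the following holds for $p\ge k+1$, $0<\delta\le1/16$ and $0<\eps\le\eps_k$.
\begin{enumerate}
\item[(a)] For every $n$ and every positive $P$ of range at most $k$, with probability at least $1-\delta$ we have $\hat l_i\le l_i$ and $\hat r_i\le r_i$ for all $i$.
\item[(b)] If $P\in\mathcal M(p,k,\eps)$ and $n\ge C_k\,\eps^{-\beta_k}\log(p/\delta)$, then with probability at least $1-\delta$ we have $(\hat l_i,\hat r_i)=(l_i,r_i)$ for all $i$.
\item[(c)] Any procedure that recovers the basic neighborhoods, or just the influence windows, with probability at least $1-\delta$ for every $P\in\mathcal M(p,k,\eps)$ needs $n\ge c_k\,\eps^{-\beta_k}\log(p/\delta)$.
\end{enumerate}
\end{theorem}

The estimator does not use $\eps$. If the haplotypes are observed, the same proof works without Theorem~\ref{stab} and shows that order $\eps^{-1}\log(p/\delta)$ individuals suffice. Both theorems are proved in Section~\ref{sec:proof}.

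\section{Haplotype frequencies in a window and disease association}\label{sec:snps}

Once a window has been chosen, one wants to estimate its haplotype frequencies and compare them between cases and controls. In this section the window has $k$ SNPs and no Markov property is assumed. We write $\asymp$ for equality up to positive factors depending only on $k$ and, in part (b), on $\mu$.

\begin{theorem}\label{freq}
Fix $k\ge1$.
\begin{enumerate}
\item[(a)] Over all laws $P$ on $\{0,1\}^k$ and all estimators based on $n$ genotypes,
\[
\inf_{\hat P}\sup_P\E\,h^2(\hat P,P)\asymp n^{-1/\beta_k}.
\]
The maximum likelihood estimator attains this rate.
\item[(b)] Let $k\ge2$ and $0<\mu<1/(k+1)$. Over the laws whose minor allele frequencies are all at least $\mu$, the minimax risk is $\asymp n^{-1/\beta_{k-1}}$. The same estimator attains this rate.
\item[(c)] Suppose $n$ controls have genotype law $P*P$ and $n$ cases have genotype law $Q*Q$. For $\eps$ small enough in terms of $k$ and $\delta\le1/16$, the least $n$ for which $P=Q$ can be tested against $h^2(P,Q)\ge\eps$, with both error probabilities at most $\delta$, is $\asymp\eps^{-\beta_k}\log(1/\delta)$.
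\end{enumerate}
\end{theorem}

With phased data the rate in (a) is $1/n$ for every $k$. Without phase it is $n^{-3/4}$ already for two SNPs. By (b), discarding SNPs with a rare allele gains only as much as shortening the window by one SNP. This applies to the $1\%$ filter of \citet{bianchi} for $2\le k\le98$. In the example that proves the lower bound in (c), a single haplotype of frequency $b$ is about twice as frequent among cases. Detecting it takes order $1/b$ phased individuals and order $b^{-\beta_k}$ unphased ones.

We next let $k$ grow. For $K\ge2$, say that $P$ has \emph{linkage disequilibrium bounded by $K$} if
\[
P(x)\le K\prod_{i=1}^kP_{\{i\}}(x_i)\qquad\text{for all }x\in\{0,1\}^k.
\]
The allele frequencies are arbitrary and unknown, and interactions of every order are allowed. Let $n(k,K,\eps)$ be the least number of genotypes from which one can compute $\hat P$ such that $\sum_x|\hat P(x)-P(x)|\le\eps$ with probability at least $2/3$, for every such $P$.

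\begin{theorem}\label{long}
There are absolute constants $c,C>0$ such that, for $K\ge2$, $0<\eps\le1/32$ and $k\ge C\log(1/\eps)$,
\[
c\,\frac{(8/3)^k}{\eps^4}\;\le\;n(k,K,\eps)\;\le\;CK^2\,\frac{(8/3)^k}{\eps^4}.
\]
The upper bound holds for all $k\ge2$.
\end{theorem}

\begin{remark}\label{rem:fisher}
Let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. Under the uniform law,
\begin{equation}\label{eq:walsh}
\E[\chi_S(X)\mid G]=\prod_{i\in S}(1-G_i).
\end{equation}
These functions are orthogonal, with second moments $2^{-|S|}$. So the Fisher information matrix for the nonconstant Walsh coefficients of the density is diagonal with entries $4\cdot2^{-|S|}$, and its inverse has trace $(3^k-1)/4$. The usual large sample approximation therefore suggests a cost of $3^k\eps^{-2}$. Theorem~\ref{long} shows that, for long windows, both the base and the power of $\eps$ are different.
\end{remark}

\section{Proofs of Theorems~\ref{stab}, \ref{main} and~\ref{freq}}\label{sec:proof}

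We first collect some known facts. We have $h^2\le D\le\chi^2$, where $\chi^2(Q;P)=\sum(Q-P)^2/P$, and taking marginals does not increase $h$ or $D$. The two error probabilities of any test between $n$ independent observations from $\nu$ and from $\nu'$ have sum at least
\begin{equation}\label{eq:BH}
\tfrac12\exp\bigl(-nD(\nu';\nu)\bigr),
\end{equation}
see \citet[Chapter~2]{tsybakov}. The next two lemmas are quoted without proof.

\begin{lemma}[\citealp{agrawal}]\label{conc}
Let $\hat\nu$ be the empirical law of $n$ independent draws from a law $\nu$ on $N$ points. Then $\E\exp\bigl(nD(\hat\nu;\nu)/2\bigr)\le2^{N-1}$. In particular $\E D(\hat\nu;\nu)\le2N/n$, and $nD(\hat\nu;\nu)\le2(N+t)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{lemma}[\citealp{mahler}]\label{mahler}
For a nonzero polynomial $A(z)=\sum_{j=0}^da_jz^j$, let $\mathsf M(A)$ be the geometric mean of $|A|$ on the unit circle. Then $\mathsf M$ is multiplicative, $\mathsf M(A)\ge|a_0|$, and $\mathsf M(A)\ge2^{-d}\sum_j|a_j|$.
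\end{lemma}

For $y\in\{0,1\}^d$ write $|y|=\sum_iy_i$, and let $e_1,\dots,e_d$ be the unit vectors. Our first step bounds the difference at one haplotype, under every exponential weighting of the genotypes.

\begin{proposition}\label{tilt}
Let $P,Q$ be laws on $\{0,1\}^d$. Put $\eta=h(P*P,Q*Q)$ and $S(\lambda)=\sum_y(P(y)+Q(y))e^{-\lambda\cdot y}$. Then
\[
|P(0)-Q(0)|\,S(\lambda)\le2^{d+1}\eta\,S(2\lambda)\qquad\text{for all }\lambda\in[0,\infty)^d.
\]
\end{proposition}

\begin{proof}
We may assume $P(0)\ne Q(0)$. Let $A(z)=\sum_yP(y)e^{-\lambda\cdot y}z^{|y|}$, and define $B(z)$ from $Q$ in the same way. For $|z|=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
|A(z)^2-B(z)^2|&\le\sum_g|P*P-Q*Q|(g)\,e^{-\lambda\cdot g}\\
&\le\eta\Bigl(2\sum_g(P*P+Q*Q)(g)\,e^{-2\lambda\cdot g}\Bigr)^{1/2}\le\sqrt2\,\eta\,S(2\lambda).
\end{align*}
Hence $\mathsf M(A-B)\,\mathsf M(A+B)\le\sqrt2\,\eta S(2\lambda)$. By Lemma~\ref{mahler}, the first factor is at least $|P(0)-Q(0)|$ and the second is at least $2^{-d}S(\lambda)$.
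\end{proof}

The numbers $L_d$ enter through the following lemma.

\begin{lemma}\label{halving}
Let $w\colon\{0,1\}^d\to[-\infty,\infty)$ satisfy $w(0)\le0$, and put
\[
\Phi(\lambda)=\max\bigl\{0,\ \max_y\,(w(y)-\lambda\cdot y)\bigr\}.
\]
Suppose that $\Phi(\lambda)-\Phi(2\lambda)\le\gamma$ on $[0,\infty)^d$, where $\gamma>0$. Then $\Phi(0)\le\gamma L_d$. If also $w(e_i)+w(e_j)\le w(e_i+e_j)$ for some $i\ne j$, then $\Phi(0)\le\gamma L_{d-1}$.
\end{lemma}

\begin{proof}
Call $\lambda\in[0,\infty)^d$ \emph{admissible} if every $y$ satisfies $w(y)\le\lambda\cdot y$ or $\lambda\cdot y\ge2\gamma$. We claim that then $\Phi(\lambda)=0$. If not, among the $y$ with $w(y)>\lambda\cdot y$ choose one maximizing $t=w(y)/(\lambda\cdot y)>1$. Then $\Phi(t\lambda)=0$, while $\Phi(t\lambda/2)\ge t\,\lambda\cdot y/2>\gamma$. This contradicts the hypothesis.

Suppose that $\lambda$ is admissible and $\sum_v\lambda_v\le2\gamma m$. Since $\Phi$ is $1$-Lipschitz for the $\ell^1$ norm,
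\begin{equation}\label{eq:tel}
\Phi(0)=\sum_{t\ge0}\bigl[\Phi(2^{-t-1}\lambda)-\Phi(2^{-t}\lambda)\bigr]
\le\sum_{t\ge0}\min(\gamma,\gamma m2^{-t})=\gamma L_m.
\end{equation}
The admissible vector $(2\gamma,\dots,2\gamma)$ gives the first assertion.

For the second, let $a=\max\{0,w(e_i),w(e_j),w(e_i+e_j)\}$. The extra hypothesis implies $w(e_i)_++w(e_j)_+\le a$. We can thus choose $\lambda_i\ge w(e_i)_+$ and $\lambda_j\ge w(e_j)_+$ with $\lambda_i+\lambda_j=a$. Set the other coordinates equal to $2\gamma$. This $\lambda$ is admissible, so $\Phi(\lambda)=0$ and $\gamma\ge\Phi(\lambda/2)\ge a/2$. Therefore $\sum_v\lambda_v\le2\gamma(d-1)$, and \eqref{eq:tel} applies with $m=d-1$.
\end{proof}

All the lower bounds of this section use one family of populations. Let $m\in\{k-1,k\}$ with $m\ge1$, and let $0<\theta\le1/4$. Define
\begin{equation}\label{eq:hard}
P_\theta(y)=b\,\theta^{-L_{\min(|y|,m)}},\qquad y\in\{0,1\}^k,
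\end{equation}
where $b=P_\theta(0)$ is the normalizing constant. Note that
\begin{equation}\label{eq:b}
2^{-k}\theta^{L_m}\le b\le\theta^{L_m}.
\end{equation}

\begin{proposition}\label{hide}
Let $R$ be $P_\theta$, or the product of $P_\theta$ with one uniform site, and let $y$ denote the first $k$ coordinates. If a law $Q$ satisfies $|Q-R|\le(b+\mathbf1\{y=0\})R$ pointwise, then
\[
D(Q*Q;R*R)\le2^{k+6}\,b^{\beta_m}.
\]
\end{proposition}

\begin{proof}
The function $x\mapsto L_x$ is affine between consecutive integers, and $L_j=1+L_{j/2}$ for $j\ge1$. Hence
\[
L_{\lfloor j/2\rfloor}+L_{\lceil j/2\rceil}=2L_j-2\qquad(j=1,2,\dots).
\]
If $|y|=j\ge1$, write $y=y'+y''$ with $|y'|=\lfloor j/2\rfloor$ and $|y''|=\lceil j/2\rceil\le m$. Then
\begin{equation}\label{eq:mask}
(P_\theta*P_\theta)(y)\ge P_\theta(y')P_\theta(y'')\ge\theta^2P_\theta(y)^2.
\end{equation}
This also holds for $y=y'=y''=0$.

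Put $\zeta=b+\mathbf1\{y=0\}\le2$. The likelihood ratio of $Q\otimes Q$ to $R\otimes R$ differs from $1$ by at most $\zeta(X)+\zeta(X')+\zeta(X)\zeta(X')\le2\zeta(X)+2\zeta(X')$. Conditioning on the genotype gives
\[
\Bigl|\frac{Q*Q}{R*R}(G)-1\Bigr|\le4b+4\rho(G),
\]
where $\rho(G)$ is the conditional probability, under $R\otimes R$, that the first $k$ coordinates of $X$ vanish. If the first $k$ coordinates of $G$ form a vector $y\in\{0,1\}^k$, then $\rho(G)=bP_\theta(y)/(P_\theta*P_\theta)(y)$. Otherwise $\rho(G)=0$. By \eqref{eq:mask}, $\E\rho(G)^2\le2^kb^2\theta^{-2}$. Thus $\chi^2(Q*Q;R*R)\le2^{k+6}b^2\theta^{-2}$, and $\theta^{-2}\le b^{-2/L_m}$ by \eqref{eq:b}.
\end{proof}

In particular, let $Q_\theta=(1-b)P_\theta+b\,\mathbf1\{y=0\}$. Since $b\le1/16$,
\begin{equation}\label{eq:pair}
h^2(P_\theta,Q_\theta)\ge b\bigl(\sqrt{2-b}-1\bigr)^2\ge\frac b8,\qquad
D(Q_\theta*Q_\theta;P_\theta*P_\theta)\le2^{k+6}b^{\beta_m}.
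\end{equation}

\begin{proof}[Proof of Theorem~\ref{stab}]
Assume $P\ne Q$. Relabel the alleles so that $(\sqrt{P(y)}-\sqrt{Q(y)})^2$ attains its maximum $\omega$ at $y=0$. This changes neither the distances nor conditions (i) and (ii). Put $s=P(0)+Q(0)$ and $u=|P(0)-Q(0)|$. Then
\begin{equation}\label{eq:omega}
2^{-d}h^2(P,Q)\le\omega\le u^2/s\le s.
\end{equation}
Define $\Phi$ as in Lemma~\ref{halving} from $w(y)=\log(P(y)/s)$, and let $S$ and $\eta$ be as in Proposition~\ref{tilt}. For every $y$ we have $Q(y)\le2P(y)+2\omega\le2P(y)+2s$. Therefore
\[
s\,e^{\Phi(\lambda)}\le S(\lambda)\le5\cdot2^ds\,e^{\Phi(\lambda)}.
\]
Proposition~\ref{tilt} now gives $\Phi(\lambda)-\Phi(2\lambda)\le\gamma$ with $\gamma=\log(10\cdot4^d\eta/u)$. Its case $\lambda=0$ shows that $\gamma>0$.

Some haplotype has $P$-frequency at least $2^{-d}$, so $\Phi(0)\ge-\log(2^ds)$. By Lemma~\ref{halving}, with $L=L_d$,
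\begin{equation}\label{eq:key}
(2^ds)^{-1/L}\le10\cdot4^d\,\eta/u.
\end{equation}
As $L\ge2$, this implies $u^2s^{-2/L}\le100\cdot32^d\eta^2$. Put $\beta=2-2/L\in[1,2)$. By \eqref{eq:omega},
\[
4^{-d}\bigl(h^2(P,Q)\bigr)^\beta\le(u^2/s)^\beta\le(u^2/s)\,s^{\beta-1}=u^2s^{-2/L}.
\]
This proves \eqref{eq:stab}. The exponent is optimal by \eqref{eq:pair}, with $m=k=d$ and $\theta\to0$.

In case (i), with sites $i$ and $j$, we have $P(e_i)P(e_j)=P(0)P(e_i+e_j)\le sP(e_i+e_j)$. The second part of Lemma~\ref{halving} then gives \eqref{eq:key} with $L=L_{d-1}$.

In case (ii), with site $i$, let $\lambda_i\to\infty$. The hypothesis of Lemma~\ref{halving} passes to the restriction of $w$ to $\{y_i=0\}$. This cube has dimension $d-1$ and contains a haplotype of frequency at least $\mu2^{-d}$. We obtain \eqref{eq:key} with $L=L_{d-1}$ and with $2^ds/\mu$ in place of $2^ds$. In both cases the proof ends as before.
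\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{conc} and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
nD(\hat\nu_W;P_W*P_W)\le\tau
\end{equation}
for every interval $W$ of $k+1$ sites, and hence for every shorter interval. In (a) and (b) we work on this event. By symmetry it is enough to consider $\hat r_i$.

\medskip\noindent\emph{(a) Overestimation.}
If $t>i+r_i$, then $X_i$ is independent of $(X_t,\dots,X_p)$ given the other sites to the left of $t$. Consequently
\begin{equation}\label{eq:kernel}
P(x_t\mid x_1,\dots,x_{t-1})\ \text{ does not depend on $x_i$ when }t>i+r_i.
\end{equation}
Since $P$ is positive, this kernel is defined on the whole cube, and by \eqref{eq:kernel} it is a function of $x_{W_t}$ alone. It follows that $P_{W_j}\in\mathcal N_{ij}$ whenever $i+r_i<j\le\min(i+k,p)$. For these $j$, \eqref{eq:good} gives $T_{ij}\le\tau$. Hence $\hat r_i\le r_i$.

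\medskip\noindent\emph{(b) Underestimation.}
Let $r_i\ge1$, $j=i+r_i$, $W=W_j$ and $V=W\setminus\{j\}$. Any $Q\in\mathcal N_{ij}$ can be written as $Q_V\,q$, where $q$ is a kernel for $x_j$ given $x_{V\setminus\{i\}}$. In the factorization $P=\prod_tP(x_t\mid x_1,\dots,x_{t-1})$, replace the factor $t=j$ by $q$, and call the resulting law $\tilde P$. By \eqref{eq:kernel}, no factor of $\tilde P$ involves both $x_i$ and $x_j$. So $\tilde P\in\mathcal I_{ij}$, and
\[
\sqrt\eps\le h(P,\tilde P)=h(P_W,P_V\,q)\le h(P_W,Q)+h(Q_V,P_V)\le2h(P_W,Q).
\]
Suppose that $T_{ij}\le\tau$, and take for $Q$ a minimizer in Definition~\ref{def:est}. By \eqref{eq:good} and the triangle inequality, $h^2(P_W*P_W,Q*Q)\le4\tau/n$. Apply Theorem~\ref{stab}(i), with $Q$ as the conditionally independent law. Since $|W|-1\le k$ and $\eps/4\le1$, we get
\[
(\eps/4)^{\beta_k}\le4B_{k+1}\tau/n.
\]
This is false when $C_k$ is large enough. Hence $T_{ij}>\tau$ and $\hat r_i=r_i$.

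\medskip\noindent\emph{(c) Lower bound.}
In \eqref{eq:hard} take $m=k$ and $\theta^{L_k}=2^{k+5}\eps$. For small $\eps_k$ we have $\theta\le1/4$, and \eqref{eq:b} gives $32\eps\le b\le2^{k+5}\eps$. On $k+1$ sites, let $R_0$ be the product of $P_\theta$ with a uniform last site. Let $R_1$ agree with $R_0$, except that it gives masses $b/4$ and $3b/4$ to $(0,\dots,0,0)$ and $(0,\dots,0,1)$. By Proposition~\ref{hide},
\[
D_*:=D(R_1*R_1;R_0*R_0)\le2^{k+6}b^{\beta_k}.
\]
Divide the sequence into $N=\lfloor p/(k+1)\rfloor$ independent blocks, each with law $R_0$ or $R_1$. Let the remaining sites be independent and uniform. All these laws are positive and have range at most $k$.

We check that they belong to $\mathcal M(p,k,\eps)$. For sites $i<j$ of one block, let $T$ be the $2\times2$ table of block probabilities obtained by setting the other sites of the block to $0$, and let $\sqrt T$ be its entrywise square root. For a law in $\mathcal I_{ij}$, the corresponding table of square roots has rank at most one, for each configuration outside the block. Summing over these configurations, the squared Hellinger distance to $\mathcal I_{ij}$ is at least the squared least singular value of $\sqrt T$. This is at least
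\[
\frac{(\det\sqrt T)^2}{\text{sum of the entries of }T}.
\]
Put $b_1=b\theta^{-2}$ and $b_2=b\theta^{-3}$. The tables for $j\le k$ under either law, and for $j=k+1$ under $R_1$, are respectively
\[
\frac12\begin{pmatrix}ab&b_1\\ b_1&b_2\end{pmatrix}\ \text{ with }a\in\{1,\tfrac12\},
\qquad\text{and}\qquad
\begin{pmatrix}b/4&3b/4\\ b_1/2&b_1/2\end{pmatrix}.
\]
In the first case $|\det\sqrt T|\ge b_1/4$ and the sum is at most $2b_2$. In the second, $(\det\sqrt T)^2\ge bb_1/16$ and the sum is at most $2b_1$. Both ratios are at least $b/32\ge\eps$. All other pairs of sites are conditionally independent, so the laws do belong to $\mathcal M(p,k,\eps)$.

A block with law $R_1$ is one influence window, and a block with law $R_0$ is two. Recovering the windows therefore identifies the type of every block. Choose the types by independent fair coins. The posterior factorizes over blocks, and by \eqref{eq:BH} the Bayes error in each block is at least $e^{-nD_*}/4$. The probability of finding all types is thus at most $\exp(-Ne^{-nD_*}/4)$. If it is at least $1-\delta$, then $nD_*\ge\log(N/(8\delta))$. Since $N/(8\delta)\ge2$ and $N\ge p/(2k+2)$, the last logarithm is at least a multiple of $\log(p/\delta)$ depending only on $k$.
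\end{proof}

\begin{proof}[Proof of Theorem~\ref{freq}]
Let $\hat\nu$ be the empirical genotype law. The maximum likelihood estimator $\hat P$ minimizes $D(\hat\nu;Q*Q)$ over all laws $Q$. Hence $h^2(\hat P*\hat P,P*P)\le4D(\hat\nu;P*P)$, whose mean is at most $8\cdot3^k/n$ by Lemma~\ref{conc}. Theorem~\ref{stab} and Jensen's inequality give the upper bounds in (a) and (b).

For the lower bounds use \eqref{eq:pair}, with $m=k$ in (a), $m=k-1$ in (b), and $(4\theta)^{L_m}=n^{-1/\beta_m}$. The divergence between the laws of the two samples is at most $2^{k+6}$. By \eqref{eq:BH}, under one of the two laws any estimator has squared Hellinger error at least $b/32$ with probability bounded below in terms of $k$. Also $b\asymp n^{-1/\beta_m}$. In (b), both laws tend as $n\to\infty$ to the uniform law on $\{|y|\ge k-1\}$, whose minor allele frequencies are $1/(k+1)$. So they belong to the class for large $n$. The remaining values of $n$ are covered because the minimax risk is nonincreasing in $n$.

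For (c), put $\tau'=2(3^k+\log(2/\delta))$, and reject when the two empirical genotype laws are at Hellinger distance more than $2\sqrt{\tau'/n}$. By Lemma~\ref{conc}, both errors are at most $\delta$ provided that $h^2(P*P,Q*Q)>16\tau'/n$ under the alternative. By \eqref{eq:stab} this holds when $n>16B_k\tau'\eps^{-\beta_k}$. Conversely, compare the pairs $(P_\theta,P_\theta)$ and $(P_\theta,Q_\theta)$, with $m=k$ and $\theta^{L_k}=2^{k+3}\eps$. The second pair belongs to the alternative by \eqref{eq:b} and \eqref{eq:pair}. Then \eqref{eq:BH} gives $2^{k+6}nb^{\beta_k}\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$, and $b\asymp\eps$.
\end{proof}

\section{Proof of Theorem~\ref{long}}\label{sec:long}

Put $M=2^k$ and $\kappa=(4/3)^k$, so that $M\kappa=(8/3)^k$. In this section $C$ denotes absolute constants. The estimator alternates two steps. The first searches a space of dimension $M$ using statistics of variance of order $\kappa$, and finds a subspace of dimension of order $\kappa$ that is close to the truth. The second searches this subspace using the fully homozygous individuals, whose statistics have variance of order $M$.

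Means will be estimated by medians of block averages. The following standard bound follows from the inequalities of Chebyshev and Hoeffding, see \citet{lugosi}.

\begin{lemma}\label{mom}
Consider $N$ functions of the genotype, each with variance at most $v$. Let $0<\eta\le\sqrt v$ and $t\ge1$. With $Cv\eta^{-2}(\log N+t)$ individuals, all their means can be estimated within $\eta$, with probability at least $1-e^{-t}$.
\end{lemma}

Let $\pi$ be a positive product law on $\{0,1\}^k$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\pi)$. The next proposition supplies the statistics of the first step. The norm on polynomials in its proof is a version of the Bombieri norm \citep{bbem}, and the operator $\Gamma_u$ plays the role of the dual certificates used in phase retrieval \citep{candes}.

\begin{proposition}\label{cert}
For each $u\in L^2(\pi)$ there is a function $\varphi_u\colon\{0,1,2\}^k\to\mathbb R$ with $\E_{\pi*\pi}\varphi_u^2\le\kappa$ such that the self-adjoint operator
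\[
(\Gamma_uf)(x)=\sum_{x'}\pi(x')\varphi_u(x+x')f(x')
\]
has norm at most $1$, satisfies $\Gamma_uu=u$, and has at most $4\kappa$ eigenvalues in $[1/2,1]$, counted with multiplicity.
\end{proposition}

\begin{proof}
Let $(z_{i0},z_{i1})$, $1\le i\le k$, be independent and uniform on the sphere of radius $\sqrt2$ in $\mathbb C^2$. Then $|z_{i0}|^2=2-|z_{i1}|^2$ is uniform on $[0,2]$, and the arguments are uniform, independent of each other and of the moduli. For a haplotype $x$ and a genotype $g$ put
\[
Z_x=\prod_iz_{i,x_i},\qquad Y_g=\prod_iz_{i0}^{2-g_i}z_{i1}^{g_i},
\]
so that $Z_xZ_{x'}=Y_{x+x'}$. The $Z_x$ are orthonormal and the $Y_g$ are orthogonal. Let $m(g)$ be the number of sites with $g_i=1$. Since $\E|z_{i0}|^4=\E|z_{i1}|^4=4/3$ and $\E|z_{i0}z_{i1}|^2=2/3$, we have $\E|Y_g|^2=\kappa2^{-m(g)}$.

For $f\in L^2(\pi)$ let $F_f=\sum_xf(x)\sqrt{\pi(x)}\,Z_x$, so that $\E|F_f|^2=\|f\|^2$. Let $\zeta=\overline{F_u}/F_u$, with $\zeta=1$ where $F_u=0$. Because $\pi$ is a product law, $\pi(x)\pi(x')$ depends only on $g=x+x'$. Call it $w(g)$, and note that $(\pi*\pi)(g)=2^{m(g)}w(g)$. Define
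\[
\varphi_u(g)=w(g)^{-1/2}\operatorname{Re}\E[\zeta Y_g].
\]
Expanding the product $F_fF_{f'}$ gives $\langle f,\Gamma_uf'\rangle=\operatorname{Re}\E[\zeta F_fF_{f'}]$. As $|\zeta|=1$, the norm of $\Gamma_u$ is at most $1$. Moreover $\langle u,\Gamma_uu\rangle=\|u\|^2$, which forces $\Gamma_uu=u$. By Bessel's inequality,
\[
\E_{\pi*\pi}\varphi_u^2\le\sum_g2^{m(g)}\bigl|\E[\zeta Y_g]\bigr|^2
=\kappa\sum_g\frac{|\E[\zeta Y_g]|^2}{\E|Y_g|^2}\le\kappa.
\]
The left side is the sum of the squared eigenvalues of $\Gamma_u$, which gives the last assertion.
\end{proof}

We use these statistics to halve the error of a given estimate. The pairwise tests in the second step are adapted from $\rho$-estimation \citep{baraud}.

\begin{proposition}\label{step}
Let $P=f\pi$, where $\pi$ is known and $0\le f\le K'$. Suppose a ball $\mathcal B\subset L^2(\pi)$ of radius $r\le\sqrt{K'}$ containing $f$ is given, and let $t\ge1$. From $CK'^2M\kappa t/r^4$ genotypes one can compute $\hat f$ such that $\|\hat f-f\|\le r/2$ with probability at least $1-e^{-t}$.
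\end{proposition}

\begin{proof}
Put $\rho=r/42$. A Euclidean ball of radius $r$ and dimension $d$ has a $\rho$-net with at most $126^d$ points. Each of the two steps below uses new individuals and is allowed failure probability $e^{-t-1}$.

\medskip\noindent\emph{Step 1.}
Take a $\rho$-net of $\mathcal B$ with at most $126^M$ points. For each $u$ in the net,
\[
\E_{P*P}\,\varphi_u=\langle f,\Gamma_uf\rangle,\qquad \E_{P*P}\,\varphi_u^2\le K'^2\kappa.
\]
By Lemma~\ref{mom}, $CK'^2\kappa(M+t)/r^4$ individuals suffice to estimate all these means within $\rho^2$. Let $\hat u$ have the largest estimate. For any $u$, Proposition~\ref{cert} gives
\[
\|f\|^2-\langle f,\Gamma_uf\rangle=\langle f-u,(I-\Gamma_u)(f-u)\rangle\le2\|f-u\|^2.
\]
Comparing $\hat u$ with a point of the net within $\rho$ of $f$, we get $\langle f,(I-\Gamma_{\hat u})f\rangle\le4\rho^2$. Let $V$ be spanned by the eigenvectors of $\Gamma_{\hat u}$ with eigenvalue at least $1/2$. The operator $I-\Gamma_{\hat u}$ is nonnegative, and is at least $1/2$ on $V^\perp$. Therefore
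\[
\dim V\le4\kappa,\qquad \operatorname{dist}(f,V)^2\le8\rho^2.
\]

\noindent\emph{Step 2.}
Take a $\rho$-net, in $V$, of the projection of $\mathcal B$ onto $V$. Replace each function in the net by its positive part, which does not increase its distance to $f$. This gives a set $\mathcal V$ of at most $126^{4\kappa}$ nonnegative functions, containing some $v_*$ with $\|v_*-f\|\le3\rho$. For $u,v\in\mathcal V$ put $\psi=(v-u)/(v+u)$, with $0/0=0$, and
\[
T(u,v)=\E_\pi\Bigl[\psi\Bigl(f^2-\frac{u^2+v^2}2\Bigr)\Bigr]
=\frac12\|u-v\|^2+\E_\pi[\psi(f^2-v^2)].
\]
Then $T(v,u)=-T(u,v)$. Since $|\psi|\le1$ and $v|\psi|\le|u-v|$,
\[
T(u,v)\ge\tfrac12\|u-v\|^2-\|f-v\|^2-2\|u-v\|\,\|f-v\|.
\]
In particular, $T(u,v_*)\ge45\rho^2$ whenever $\|u-v_*\|\ge18\rho$.

The only unknown term in $T(u,v)$ is $\E_\pi[\psi f^2]$. Consider the statistic equal to $\psi(x)/\pi(x)$ when $G=2x$ for a haplotype $x$, and to $0$ otherwise. As $(P*P)(2x)=f(x)^2\pi(x)^2$, its mean is $\E_\pi[\psi f^2]$ and its second moment is at most $K'^2M$. So $CK'^2M(\kappa+t)/r^4$ individuals give estimates $\hat T(u,v)$ within $\rho^2$ for all pairs. We estimate one ordering of each pair and extend by antisymmetry.

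Choose $\hat f\in\mathcal V$ such that $\hat T(u,\hat f)>0$ for all $u\in\mathcal V$ with $\|u-\hat f\|\ge18\rho$. The element $v_*$ has this property, so a choice exists. By antisymmetry, two elements with this property are less than $18\rho$ apart. Hence $\|\hat f-f\|\le21\rho=r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
\emph{(a) Upper bound.}
By Hoeffding's inequality, $Ck^2\log k$ individuals give estimates $\hat p_i(a)$ of all allele frequencies within $1/(2k)$, with probability at least $11/12$. Let $\pi$ be the product law with marginals $\pi_i(a)=(1-1/k)\hat p_i(a)+1/(2k)$. Then $\pi_i\ge(1-1/k)P_{\{i\}}$. Since $(1-1/k)^{-k}\le4$, the density $f=P/\pi$ is at most $K'=4K$, and $\|f\|\le\sqrt{K'}$.

Start from the ball of radius $\sqrt{K'}$ about $0$. Apply Proposition~\ref{step} repeatedly, with new individuals, until the radius reaches a value $r_*\in(\eps/2,\eps]$. When the current radius is $2^sr_*$, use $t=s+1$. The total failure probability is at most $1/12+\sum_{s\ge1}e^{-s-1}<1/3$. The number of individuals is at most
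\[
Ck^2\log k+CK^2M\kappa\,\eps^{-4}\sum_{s\ge1}(s+1)16^{-s}\le CK^2(8/3)^k\eps^{-4}.
\]
Finally, project the last estimate in $L^2(\pi)$ onto the convex set of probability densities, and multiply by $\pi$. The $\ell^1$ error of the result is at most $r_*\le\eps$.

\medskip\noindent\emph{(b) Lower bound.}
The hypothesis allows us to assume that $k$ exceeds any given absolute constant. Let $U$ be the uniform law and $\nu=U*U$. Let $\Pi$ be the $M\times M$ matrix of the orthogonal projection onto the span of the $\chi_S$ with $|S|>3k/7$. Take $\xi$ uniform on $\{-1,1\}^M$ and put $\sigma=\Pi\xi$.

Each row of $I-\Pi$ has squared Euclidean norm $2^{-k}\sum_{j\le3k/7}\binom kj\le e^{-k/98}$. By Hoeffding's inequality, the event $\mathcal E=\{\max_x|\sigma(x)-\xi(x)|\le1/2\}$ has probability at least
\[
1-2^{k+1}\exp(-e^{k/98}/8)\ge1/2.
\]
Put $a=16\eps\le1/2$. For $\xi\in\mathcal E$, $P_\xi=(1+a\sigma)U$ is a probability law with uniform one-site marginals, and $P_\xi\le2U$. So its linkage disequilibrium is bounded by $2$. We take as prior the law of $\xi$ conditioned on $\mathcal E$.

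The density of $P_\xi*P_\xi$ with respect to $\nu$ is $1+2aq_1+a^2q_2$, where, for independent uniform $X,X'$,
\[
q_1(g)=\E[\sigma(X)\mid X+X'=g],\qquad q_2(g)=\E[\sigma(X)\sigma(X')\mid X+X'=g].
\]
By \eqref{eq:walsh} and $\E_U\sigma^2\le1$, we have $\E_\nu q_1^2\le2^{-3k/7}$.

Next, $q_2(g)=\xi^{\mathsf T}\Pi A_g\Pi\xi$, where $A_g(x,x')=2^{-m(g)}\mathbf1\{x+x'=g\}$. The matrix $A_g$ is symmetric, with squared Frobenius norm $2^{-m(g)}$. Before conditioning on $\mathcal E$, the variance of $q_2(g)$ is therefore at most $2\cdot2^{-m(g)}$. Its mean is $\E[\Pi(X,X')\mid X+X'=g]$, whose second moment under $\nu$ is at most $4^{-k}\operatorname{rank}\Pi\le2^{-k}$. Since $\E_\nu2^{-m(G)}=(3/4)^k$, the mean of $\E_\nu q_2^2$ is at most $3(3/4)^k$. Conditioning on $\mathcal E$ at most doubles this bound.

The mutual information $\mathsf I$ between $\xi$ and the sample is at most $n$ times the prior mean of $\chi^2(P_\xi*P_\xi;\nu)$. Hence
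\begin{equation}\label{eq:info}
\mathsf I\le n\bigl(8a^2\,2^{-3k/7}+12a^4(3/4)^k\bigr)\le20\,na^4(3/4)^k.
\end{equation}
The last inequality uses $2^{-3/7}<3/4$ and $k\ge C\log(1/\eps)$.

Given an estimator $\hat P$, let $\hat\xi(x)$ be the sign of $\hat P(x)-1/M$, with ties broken arbitrarily. Each wrong sign contributes at least $a/(2M)=8\eps/M$ to the $\ell^1$ error. So an error of at most $\eps$ implies at most $M/8$ wrong signs. If $\hat\xi$ were independent of $\xi$, this event would have probability at most $2e^{-9M/32}\le e^{-M/4}$, by Hoeffding's inequality. If its actual probability is at least $2/3$, the data processing inequality for $D$ (Fano's argument) gives $\mathsf I\ge M/6-\log2\ge M/7$. With \eqref{eq:info}, we conclude that $n\ge(8/3)^k/(140a^4)$.
\end{proof}

\section*{Discussion}

We have determined the sample size needed to find the basic neighborhoods and influence windows of a haplotype field from unphased genotypes. The dependence on the strength $\eps$, the number of SNPs and the confidence level is exact. The cost of unknown phase comes from rare haplotypes whose genotypes are also produced by pairs of commoner ones. Since the lower bounds apply to every procedure, they also apply when the same genotypes are first phased by a statistical program. They do not apply when outside information on phase is available, for example from relatives or from sequencing reads.

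The two regimes we studied have different mechanisms. For a fixed window, the difficulty is the repeated masking in \eqref{eq:mask}. For long windows, the terms of the genotype law that are linear in a high order interaction carry very little information. The quadratic terms carry more, and they account for the power $\eps^{-4}$ and the base $8/3$.

The results have limits. They are worst-case statements under exact Hardy--Weinberg equilibrium, and the constants in Theorems~\ref{main} and~\ref{freq} are not optimized in $k$. The estimator of Theorem~\ref{long} searches very large nets and is not a practical algorithm. We also do not determine the growth in $k$ when linkage disequilibrium is unrestricted. In that case the lower bound of Theorem~\ref{long} still holds, while taking square roots of the homozygote frequencies gives an upper bound of order $4^k\eps^{-2}$.

\begin{thebibliography}{99}

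\bibitem[Agrawal(2020)]{agrawal}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 6297--6302.

\bibitem[Baraud and Birg\'e(2018)]{baraud}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 3767--3804.

\bibitem[Beauzamy et~al.(1990)]{bbem}
Beauzamy, B., Bombieri, E., Enflo, P. and Montgomery, H.~L. (1990). Products of polynomials in many variables. \emph{J. Number Theory} 36, 219--245.

\bibitem[Bianchi et~al.(2013)]{bianchi}
Bianchi, A.~J., Giolo, S.~R., Soler, J.~P. and Leonardi, F.~G. (2013). Finding the basic neighborhood in variable range Markov random fields: application in SNP association studies. arXiv:1302.5589.

\bibitem[Cand\`es et~al.(2013)]{candes}
Cand\`es, E.~J., Strohmer, T. and Voroninski, V. (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66, 1241--1274.

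\bibitem[Csisz\'ar and Talata(2006)]{csiszar}
Csisz\'ar, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. \emph{Ann. Statist.} 34, 123--145.

\bibitem[Douglas et~al.(2001)]{douglas}
Douglas, J.~A., Boehnke, M., Gillanders, E., Trent, J.~M. and Gruber, S.~B. (2001). Experimentally-derived haplotypes substantially increase the efficiency of linkage disequilibrium studies. \emph{Nature Genet.} 28, 361--364.

\bibitem[Excoffier and Slatkin(1995)]{excoffier}
Excoffier, L. and Slatkin, M. (1995). Maximum-likelihood estimation of molecular haplotype frequencies in a diploid population. \emph{Mol. Biol. Evol.} 12, 921--927.

\bibitem[Gao et~al.(2025)]{gao}
Gao, M., Wang, Y. and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

\bibitem[Heinrich and Kahn(2018)]{heinrich}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.

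\bibitem[Hill(1974)]{hill}
Hill, W.~G. (1974). Estimation of linkage disequilibrium in randomly mating populations. \emph{Heredity} 33, 229--239.

\bibitem[Leonardi et~al.(2019)]{leonardi}
Leonardi, F., Carvalho, R.~R.~S. and Frondana, I.~M. (2019). Structure recovery for partially observed discrete Markov random fields on graphs. arXiv:1911.12198.

\bibitem[L\"ocherbach and Orlandi(2011)]{locherbach}
L\"ocherbach, E. and Orlandi, E. (2011). Neighborhood radius estimation for variable-neighborhood random fields. \emph{Stochastic Process. Appl.} 121, 2151--2185.

\bibitem[Lugosi and Mendelson(2019)]{lugosi}
Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 1145--1190.

\bibitem[Mahler(1960)]{mahler}
Mahler, K. (1960). An application of Jensen's formula to polynomials. \emph{Mathematika} 7, 98--100.

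\bibitem[McKeigue(2000)]{mckeigue}
McKeigue, P.~M. (2000). Efficiency of estimation of haplotype frequencies: use of marker phenotypes of unrelated individuals versus counting of phase-known gametes. \emph{Am. J. Hum. Genet.} 67, 1626--1627.

\bibitem[Nicolae et~al.(2008)]{nicolae}
Nicolae, D.~L., Meng, X.-L. and Kong, A. (2008). Quantifying the fraction of missing information for hypothesis testing in statistical and genetic studies. \emph{Statist. Sci.} 23, 287--312.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}

\end{document}
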